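# AMPG: AUDITED-MEDIAN POLICY GRADIENT METHOD WITH NEAR-OPTIMAL RELIABILITY UNDER ANY HONEST MAJORITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known guarantee for median-based multi-agent policy gradient deteriorates as the number $q$ of Byzantine attackers approaches half of the $M$ agents, and its failure exponent is that of a single iteration. In this paper, we design a polynomial-time audited-median policy gradient method (AMPG) that removes both losses. With $K$ iterations of $N$ trajectories per agent, its failure exponent scales as $KN(M-2q)$, up to logarithms. The margin $M-2q$ enters the bound nowhere else. We prove that this exponent and the error floor are optimal up to logarithmic factors.

## 1. INTRODUCTION

In cooperative multi-agent reinforcement learning (RL), agents with different losses help a center controller to train one policy. Some agents may be Byzantine and report arbitrary information.

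Cao and Lai [1] proposed MMPG, which aggregates policy gradients by their geometric median and tolerates a changing set of $q<M/2$ attackers. Their main theorem bounds the average squared gradient norm by $O(1/K)$, plus a truncation error, plus the squared error of one agent's estimate multiplied by a factor $C_\beta\ge M/(M-2q)$. Its failure exponent comes from the $MN$ trajectories of one iteration.

Several other works study this problem. [2, 3] use variance reduction at a controller that samples trusted trajectories. [4] proves global convergence for Fisher-non-degenerate policies and fixed attackers. These three works assume identical losses. [5] determines the complexity, in expectation, of a class of robust stochastic gradient methods, and [6] gives nearly tight bounds for robust Q-learning. Without attackers, [7] finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ trajectories. [8] needs $\tilde O(d\epsilon^{-2})$ in dimension $d$, but assumes that importance weights have uniformly bounded variance. To our knowledge, the best failure probability of Byzantine-robust policy gradient has not been determined.

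In this paper, we show that for every $q<M/2$ and every $\delta$, the output of AMPG satisfies

$$\|\nabla L(\hat\theta)\|\le\tilde O\Big(\frac{M\bar lG}{(1-\gamma)^{3/2}}(\mathcal E_1+\mathcal E_2)\Big)$$

with probability at least $1-\delta$, where

$$\mathcal E_1=\frac1K+\Big(\frac d{KMN}\Big)^{1/3},\qquad 
\mathcal E_2=\frac qM\Big(\frac1{\sqrt N}+\zeta\Big)+\sqrt{\frac{\log(1/\delta)}{KN(M-2q)}}. \tag{1}$$

Here $L$ is the total loss, $\gamma$ is the discount factor, $\bar l$ and $G$ bound the losses and the score function, and $\zeta$ measures how much the losses differ. The result improves on [1] in three ways.

- The failure exponent gains a factor $K$, up to logarithms.
- No factor like $C_\beta$ remains. Even for $M=2q+1$, the term $\mathcal E_1$ benefits from all $M$ agents.
- The iteration term of the gradient norm falls from $K^{-1/2}$ to $K^{-1}$, the floor gains the factor $q/M$, and the curvature of the policy appears only in logarithms.

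We prove that no method can improve any term of $\mathcal E_2$ by more than logarithmic factors. An exhaustive variant of AMPG attains the same bound for local optimality without smoothness, and for that criterion $\mathcal E_1$ is tight as well. The price of these gains is communication, since agents send trajectories rather than one gradient.

We borrow several ideas. Reuse of trajectories with a covering argument appears in [8], and control of importance weights by short steps in [9]. Averaging around a median is from [10]. Forming a short list from untrusted data and then checking it follows [11, 12]. Our final selection uses sequential halving [13], in the spirit of amplification without slowdown [14].

## 2. MODEL

We use the model of [1]. The $M$ agents have independent copies of a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Agent $m$ has loss $l_m(s,a)$. For a known policy class $\pi(a|s;\theta)$, $\theta\in\mathbb R^d$, the objective is

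$$L(\theta)=\sum_{m=1}^M\mathbb E_\theta\sum_{t=0}^\infty\gamma^tl_m(s_t,a_t).$$

Let $L_T$ be the same sum restricted to $t<T$, and let $Q_m=\sum_{t<T}\gamma^tl_m(s_t,a_t)$ be the return of a trajectory.

In each of at most $K$ iterations, the controller broadcasts a parameter. Each agent samples $N$ trajectories under it and reports them with their returns. We call this report a *batch*. The attacker then replaces up to $q<M/2$ batches arbitrarily. It knows the problem and all past and current batches, but not future trajectories. It may choose different agents in every iteration. The controller knows $q$ and has no trajectories of its own.

The constants $\bar l,\zeta,G,F$ are defined in Section 4. We write

$$\alpha=q/M,\qquad D=M-2q,\qquad H=(1-\gamma)^{-1},\qquad V=M\bar lH,\qquad \Gamma=M\bar lGH^{3/2}.$$

For a logarithmic parameter $\iota\ge2\log(10dKMN)$, set

$$T=\lceil\iota H\rceil,\qquad r=\frac1{4G\sqrt{\iota T}},\qquad B=\frac Vr\in[4\iota\Gamma,6\iota\Gamma].$$

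The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3. ALGORITHM

In this section, we describe AMPG. Its main steps are given in Algorithm 1. All iterates lie on the grid $\theta^0+(re^{-\iota}/\sqrt d)\mathbb Z^d$.

**Samples.** A *sample* at $\theta$ consists of $R$ iterations with parameter $\theta$. It has $n=RM$ batches, of which at most $b=Rq$ are replaced. For $\|x-\theta\|\le r$, define

$$w_x=\prod_{t<T}\frac{\pi(a_t|s_t;x)}{\pi(a_t|s_t;\theta)}.$$

The *value* at $x$ of a batch from agent $m$ is the average of $MQ_m\nabla w_x$ over its trajectories, with each summand clipped to norm $3B$. Malformed batches have value zero.

**Aggregation.** The *median* of a list of vectors is the member around which the smallest ball contains more than half of the list. The *trimmed mean* is the average of the $n-b$ vectors closest to the median.

**Runs.** Let $I=\lceil K(H+dF/G^2)\rceil$. Given gradient estimates $g(\cdot)$, a *run* starts at $\theta$ and takes $I$ steps

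$$x\leftarrow\operatorname{round}\Big(x-\frac r{2I}\frac{g(x)}{\|g(x)\|}\Big),$$

with $0/0=0$ and rounding to the nearest grid point. The points where $g$ is evaluated are *visited*. The run returns its endpoint, the *score* $\|g(\theta)\|$, and a *candidate*, which is the visited point with the smallest $\|g\|$.

**Algorithm 1** Audited-median policy gradient (AMPG)

```
Stage(θ, R):
  1: Draw a sample at θ. If α ≤ 5/12, return the run that uses
     its trimmed means.
  2: Otherwise, make a first run using its medians.
  3: Draw a second sample at θ. Find the visited point x* where
     the medians of the two samples differ most.
  4: Keep the ⌈n/2⌉ batches of the first sample whose values at
     x* are closest to the second sample's median.
  5: Make a second run from θ using the kept batches' medians.
  6: Draw a third sample at θ. Return the run whose largest
     deviation from its medians, over visited points, is smaller.

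Center controller:
  1: K' = ⌊K/(3ι)⌋. If d > K'MN, output θ⁰.
  2: R = ⌈(d K'²/(MN))^(1/3)⌉; J = largest power of two ≤ K'/R.
  3: Starting at θ⁰, call Stage(·, R) J times, each time from the
     previous endpoint. List the J candidates.
  4: For i = 0, ..., log₂J − 1, call Stage(y, 2^i R) for each
     listed y and keep the half with the smallest scores.
  5: Output the remaining point.
```

The algorithm uses at most $3RJ(1+\log_2J)\le K$ iterations. It needs neither $\delta$ nor $\zeta$.

The reason for the audit is as follows. When a sample is reused, the attacker can steer the run to a point where a few honest batches are inaccurate. If $D$ is small, those few batches overturn the median. However, overturning it requires almost all forged batches to be far from the truth at that point. Once fresh data reveal the point, these batches can be removed. The analysis uses the following standard property.

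**Lemma 1** (see [15]). *If more than half of the vectors are within $t$ of $\mu$, their median is within $3t$ of $\mu$.*

*Proof.* Each of these vectors has a majority within distance $2t$, so the median does too. The two majorities intersect. ∎

## 4. CONVERGENCE ANALYSIS

In this section, we first bound the error of one stage and then add the errors of all stages. We use the assumptions of [1], with its two conditions on the policy stated separately.

**Assumption 1.** *$l_m(s,a)\in[0,\bar l]$ for all $m,s,a$.*

Let $\zeta\in[0,1]$ satisfy $|l_m-l_{m'}|\le\zeta\bar l$ for all $m,m'$. The choice $\zeta=1$ is always valid.

**Assumption 2.** *$\log\pi(a|s;\theta)$ is $G$-Lipschitz in $\theta$ for all $s,a$.*

**Assumption 3.** *$\log\pi(a|s;\theta)$ is twice differentiable in $\theta$, and its second partial derivatives are bounded in absolute value by $F$.*

We treat two kinds of *tests* together. Let $x\ne y$ be grid points within $r$ of $\theta$.

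- A gradient test has weight $\omega=\nabla w_x$ and target $\mu=\nabla L_T(x)$.
- A difference test has weight $\omega=(w_x-w_y)/\|x-y\|$ and target $\mu=(L_T(x)-L_T(y))/\|x-y\|$.

In both cases $\mu=\sum_m\mathbb E_\theta[Q_m\omega]$, and a batch value is the average of the clipped summands $MQ_m\omega$. Only gradient tests require differentiability. The ball contains at most $(2\sqrt de^\iota+1)^d\le e^{2d\iota}$ grid points, so there are at most $e^{4d\iota}$ tests.

**Lemma 2.** *Every test satisfies $\|\omega\|_\iota:=(\mathbb E_\theta\|\omega\|^\iota)^{1/\iota}\le1/r$. Consequently, $L_T$ is $B$-Lipschitz.*

*Proof.* Rio's inequality [16] states that

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$$

for real variables with $\mathbb E[Y|X]=0$ and $p\ge2$. It extends to vectors by taking inner products with an independent standard Gaussian vector.

Let $w_{x,t}$ and $\omega_t$ use only the first $t$ steps, and let $\rho_x$ be the likelihood ratio of the last of these steps. Since $Gr\le1/2$, we have $|\rho_x-1|\le2Gr$. Moreover,

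$$\omega_t-\omega_{t-1}=\omega_{t-1}(\rho_x-1)+w_{y,t-1}\rho',$$

where $\rho'=(\rho_x-\rho_y)/\|x-y\|$, or $\rho'=\nabla\rho_x$ with $y=x$. In either case $\|\rho'\|\le2G$. Both $\rho_x-1$ and $\rho'$ have conditional mean zero.

As $8\iota G^2r^2=1/(2T)$, Rio's inequality gives

$$\|w_{y,t}\|_\iota^2\le\big(1+\tfrac1{2T}\big)^t,\qquad
\|\omega_t\|_\iota^2\le\big(1+\tfrac1{2T}\big)\|\omega_{t-1}\|_\iota^2+8\iota G^2\|w_{y,t-1}\|_\iota^2.$$

Hence $\|\omega_T\|_\iota^2\le8\sqrt e\,\iota G^2T\le r^{-2}$, and $\|\mu\|\le V/r$. The argument holds for all $\theta$ and does not use the grid, which gives the Lipschitz bound. ∎

The next lemma controls all tests on average, and a few prespecified tests by majority. Let $X_1,\dots,X_n$ be the batch values before the attack, and set

$$a_R=\sqrt\iota\Big[\alpha\Big(\frac1{\sqrt N}+\zeta\Big)+\sqrt{\frac d{RMN}}\Big].$$

**Lemma 3.** *For $u\ge0$ and a sufficiently large $C$, let*

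$$E=CB\Big(a_R+\sqrt{\frac u{RMN}}\Big),\qquad E'=CB\Big(\zeta+\sqrt{\frac\iota N}+\sqrt{\frac u{RND}}\Big).$$

*Conditionally on the past, each of the following fails with probability at most $3e^{-\iota-u}$.*

*(i) For every test, $\|\sum_j(X_j-\mu)\|\le nE$, and $\sum_{j\in S}\|X_j-\mu\|\le nE$ whenever $|S|\le2b$.*

*(ii) For each of at most $e^\iota$ tests chosen before the sample, more than half of the received values are within $E'$ of $\mu$.*

*Proof.* By Lemma 2, clipping changes a mean by at most $B^\iota/(3B)^{\iota-1}\le3Be^{-\iota}$. Thus $\|\mathbb EX_j-\mu\|\le B\zeta+3Be^{-\iota}$. Every agent appears equally often, so the average of the $\mathbb EX_j$ is within $3Be^{-\iota}$ of $\mu$. These biases are absorbed by $E$ and $E'$.

Pinelis' inequality [17] states that the average of $k$ independent centered vectors of norm at most $A$ exceeds $t$ in norm with probability at most $2e^{-kt^2/(2A^2)}$. Here $A=6B$. Taking $k=nN$ and $kt^2/(72B^2)=5d\iota+u$ proves the first claim of (i) for all tests, except with probability $2e^{-\iota-u}$.

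Let $Z_j=\|X_j-\mathbb EX_j\|$. Integrating the same tail bound gives $\mathbb E\exp(NZ_j^2/(144B^2))\le3$. By Markov's inequality and a union bound over tests and sets of size $2b$,

$$\sum_{j\in S}Z_j^2\le\frac{144B^2}N(4b\iota+5d\iota+u),$$

except with probability $(3n)^{2b}e^{-4b\iota-d\iota-u}\le e^{-\iota-u}$. The Cauchy–Schwarz inequality completes (i).

If (ii) fails for a test, at least $k=\lceil RD/2\rceil$ original values are farther than $E'$ from $\mu$. Choose $t$ with $Nt^2/(72B^2)=3\iota+u/k$. The probability that $k$ of the $Z_j$ exceed $t$ is at most $(2ne^{-3\iota-u/k})^k\le e^{-2\iota-u}$. A union bound proves (ii). ∎

Define the *error* $\varepsilon$ of a stage as the largest estimation error over the visited points of the returned run.

**Lemma 4.** *Conditionally on the past, for every $u\ge0$,*

$$\Pr\Big(\varepsilon>CB\Big[a_R+\sqrt{\frac u{RND}}\Big]\Big)\le e^{-u}. \tag{2}$$

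*Proof.* Apply Lemma 3(i) to the first sample. Apply Lemma 3(ii) to the second and third samples, at the points visited before each is drawn. There are at most $2I$ such points, and $2I\le e^\iota$ for the value of $\iota$ used in Theorem 1 below. All these events hold except with probability $9e^{-\iota-u}\le e^{-u}$.

*Case $\alpha\le5/12$.* If $b=0$, the error is at most $E$. Otherwise, fix any test. Fewer than $b/5$ original values are farther than $5nE/b$ from $\mu$. Since $6b/5\le n/2$, Lemma 1 puts the median $z$ within $15nE/b$ of $\mu$.

Let $S$ be a set of $n-b$ unaltered batches, and $S'$ the set retained by trimming. Pair $S'\setminus S$ with $S\setminus S'$. In each pair, the retained value is at least as close to $z$ as the discarded one. The sums over $S'$ and $S$ therefore differ by at most

$$2\sum_{j\in S\setminus S'}\|X_j-z\|\le32nE.$$

Also $\|\sum_{j\in S}(X_j-\mu)\|\le2nE$. The trimmed mean thus has error at most $68E$ on every test.

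*Case $\alpha>5/12$.* Two sets of size $2b$ cover all indices, so $\sum_j\|X_j-\mu\|\le2nE$. On every test, fewer than $n/20$ original values are farther than $t=40E$ from $\mu$. By Lemma 1, the medians of the second and third samples have error at most $3E'$ where they are used. Put $t'=t+6E'$.

If the first run has error at most $3t'$ at $x^*$, the choice of $x^*$ bounds its error at all visited points by $3t'+6E'$.

Otherwise, Lemma 1 shows that at most $n/2$ received values at $x^*$ are within $t'$ of the target. Hence at most $n/2$ are within $t+3E'$ of the second sample's median, and all of those are kept. They include every unaltered value within $t$ of the target, so more than $0.45n$ unaltered batches are kept. On every test, more than $0.4n$ kept values are then within $t$ of the target. This is a majority of the kept batches, so the second run has error at most $3t$.

One of the runs therefore has error at most $3t'+6E'$. Selection by the third sample adds at most $6E'$. Since $\alpha>5/12$, both $E$ and $E'$ have the order required in (2). ∎

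Write $s(y)=\|\nabla L_T(y)\|$. The score of a stage at $\theta$ is within $\varepsilon$ of $s(\theta)$. The following lemma relates its candidate to its progress.

**Lemma 5.** *Let $\iota=2\log(10dKMN(H+F/G^2))$. A stage with start $\theta$, endpoint $\theta'$ and candidate $y$ satisfies*

$$s(y)\le\frac2r\big(L_T(\theta)-L_T(\theta')\big)+3\varepsilon+\frac BK. \tag{3}$$

*Proof.* We have $2Ie^{-\iota}\le1/(25K)$. Each rounding moves a point by at most $re^{-\iota}$, so the run stays within $r$ of $\theta$.

Differentiating the trajectory density twice gives $\|\nabla^2L_T\|\le\beta:=V(T^2G^2+TdF)$, and $\beta r^2\le V(H+dF/G^2)$. At each visited point, $\|g\|\ge s(y)-\varepsilon$. Each step therefore decreases $L_T$ by at least

$$\frac r{2I}\big(s(y)-2\varepsilon\big)-\frac{\beta r^2}{8I^2}-Ve^{-\iota}.$$

Summing over the $I$ steps gives (3). ∎

From these lemmas, we obtain the main result.

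**Theorem 1.** *Under Assumptions 1–3, let $\iota=2\log(10dKMN(H+F/G^2))$. For every $q<M/2$, every attack and every $\delta\in(0,1)$, the output of AMPG satisfies*

$$\|\nabla L(\hat\theta)\|\le C\iota^3\,\Gamma\,(\mathcal E_1+\mathcal E_2)$$

*with probability at least $1-\delta$. The numbers of arithmetic operations and evaluations of $\pi$ and $\nabla\log\pi$ are polynomial in $K,M,N,d,H,F/G^2$.*

*Proof.* The truncation error satisfies

$$\|\nabla L-\nabla L_T\|\le M\bar lG\sum_{t\ge T}(t+1)\gamma^t=M\bar lG\gamma^T(TH+H^2)\le B/K,$$

so it suffices to bound $s(\hat\theta)$. If $d>K'MN$, then $\mathcal E_1\ge c/\iota$, and $s\le B$ suffices. Otherwise $K'\ge K/(6\iota)$, $R\le K'$, and

$$JR\ge\frac{K'}2,\qquad \frac1J\le\frac2{K'}+2\Big(\frac d{K'MN}\Big)^{1/3},\qquad \sqrt{\frac d{RMN}}\le\Big(\frac d{K'MN}\Big)^{1/3}. \tag{4}$$

We do not require every stage to be accurate. For a stage with parameter $R'$ and error $\varepsilon$, define

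$$U=R'ND\big(\varepsilon/(CB)-a_{R'}\big)_+^2,$$

with $C$ from (2). Then $\mathbb E[e^{U/2}\mid\text{past}]\le2$. There are at most $3J$ stages. By Markov's inequality, with probability at least $1-\delta$,

$$\sum U\le5J+2\log(1/\delta).$$

Assume this event. Controller step 3, and each level of step 4, consists of $J'$ stages with a parameter $R'\ge R$ such that $J'R'=JR$. By Jensen's inequality, the average error in each of these groups is at most

$$\eta=CB\Big(a_R+\sqrt{\frac{5J+2\log(1/\delta)}{JRND}}\Big).$$

We have $(RND)^{-1/2}\le Ca_R$. For $\alpha\le1/4$ this follows from $D\ge M/2$, and otherwise from the term $\alpha/\sqrt N$. Thus (4) gives $\eta\le C\iota B(\mathcal E_1+\mathcal E_2)$.

Sum (3) over step 3 and use $0\le L_T\le V$. The average of $s$ over the listed candidates is at most $2B/J+3\eta+B/K$.

At each level of step 4, the average score of the kept half is at most that of the whole list. The average error is at most $\eta$ on the list and at most $2\eta$ on the kept half. So the average of $s$ grows by at most $3\eta$ per level. Therefore

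$$s(\hat\theta)\le2B/J+B/K+3\eta(1+\log_2J)\le C\iota^2B(\mathcal E_1+\mathcal E_2).$$

Finally, each stage computes $O(I)$ medians or trimmed means of at most $KM$ vectors, which gives the running time. ∎

This theorem shows that any accuracy $\epsilon\Gamma$ above the floor $\tilde O(\alpha\zeta\Gamma)$ is reached in $\tilde O(1/\epsilon)$ iterations, with

$$\tilde O\Big(\frac1\epsilon+\frac{\alpha^2+d/M}{\epsilon^3}+\frac{\log(1/\delta)}{(M-2q)\epsilon^2}\Big)$$

trajectories per agent. In particular, $\log(1/\delta)$ does not multiply $\epsilon^{-3}$. Assumption 3 allows a Hessian of operator norm $dF$, so smoothness-based bounds also depend on $d$ in this model. If a much smaller operator norm is known, dimension-free methods can have a better optimization term.

The same bound holds for local optimality, even for nonsmooth policies.

**Theorem 2.** *Under Assumptions 1 and 2, for any $\iota\ge2\log(10dKMN)$, an exponential-time variant of AMPG satisfies, with probability at least $1-\delta$,*

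$$L(x)\ge L(\hat\theta)-C\iota^3\Gamma(\mathcal E_1+\mathcal E_2)\|x-\hat\theta\|-2Ve^{-\iota}\quad\text{whenever }\|x-\hat\theta\|\le r/2.$$

*Proof.* A stage now estimates the table of all difference tests, and $\varepsilon$ is its error in the maximum norm. If $\alpha\le5/12$, use trimmed means, which have error at most $68E$ as in Lemma 4.

Otherwise, define the *width* of a set of $n-b$ batches as the largest distance between the mean tables of two of its subsets of size at least $n/6$. Let $S_1$ have minimum width. Let $S_2$ have minimum width among sets meeting $S_1$ in fewer than $n/6$ indices, or let $S_2=S_1$ if there is no such set.

Let $S$ be a set of $n-b$ unaltered batches. Since $\sum_j|X_j-\mu|\le2nE$, the mean of each of its subsets of size at least $n/6$ has error at most $12E$. So $S$ has width at most $24E$. Among three sets larger than $n/2$, two meet in at least $n/6$ indices. Hence $S$ meets some $S_i$ of width at most $24E$ in at least $n/6$ indices. The mean table of that $S_i$ has error at most $36E$.

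Take the test on which the two mean tables differ most. Choose the table closer, on that test, to the median of a fresh sample. If this is not the table identified above, the two tables differ by at most $2(36E+3E')$. In either case $\varepsilon\le108E+6E'$, so (2) holds.

Redefine

$$s(y)=\max_x\frac{(L_T(y)-L_T(x))_+}{\|x-y\|},$$

where $x\ne y$ ranges over grid points within $r/2$ of $y$. Scores and candidates use its estimate from the table. A run repeatedly moves to the estimated maximizer. It stops when the estimate is zero or the total length reaches $r/2$. Its length is at most $r$, so it decreases $L_T$ by at least $(r/2)(s(y)-\varepsilon)-r\varepsilon$, where $y$ is its candidate. This gives (3), and the proof of Theorem 1 bounds $s(\hat\theta)$.

For arbitrary $x$, round each coordinate toward $\hat\theta$. This does not increase the distance to $\hat\theta$ and changes $L_T$ by at most $Ve^{-\iota}$. Also $0\le L-L_T\le Ve^{-\iota}$. ∎

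## 5. LOWER BOUNDS

In this section, we consider any method that chooses its parameters and output from the received batches and private randomness. This includes methods whose agents send any function of their current batch, such as MMPG.

The exponent in $M-2q$ has a precedent in Byzantine hypothesis testing [18]. The two floors have precedents in [19, 20]. Part (b) builds on hidden chains [21] and on the clock coordinate used in local search [22].

**Theorem 3.** *Let $\gamma\ge1/2$, $\delta\le1/8$ and $\epsilon_i=c\,\iota^{-1}\Gamma\min\{1,\mathcal E_i\}$. For every method, the following hold.*

*(a) There are an instance satisfying Assumptions 1–3 with $F\le G^2$ and an attack such that, with probability greater than $\delta$,*

$$\|\nabla L(\hat\theta)\|\ge\epsilon_2\quad\text{and}\quad\min_{\|x-\hat\theta\|\le r/2}L(x)\le L(\hat\theta)-\epsilon_2r.$$

*(b) If $d\ge130\iota$, there is an instance satisfying Assumptions 1 and 2, with identical losses and no attack, such that with probability at least $0.9$,*

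$$\min_{\|x-\hat\theta\|\le r/2}L(x)\le L(\hat\theta)-\epsilon_1r.$$

Once $\iota$ exceeds an absolute constant, the slack $2Ve^{-\iota}$ in Theorem 2 is less than $\epsilon_1r/2$. Thus, for $d\ge130\iota$, that theorem is minimax optimal in every term of (1), up to logarithms.

*Common construction.* Let $\phi$ be a finite vector of *features* with $\|\phi(z)-\phi(z')\|_1\le A\|z-z'\|$. In every state, the policy plays $\phi(\lambda\theta)+\sigma\xi$. Here $\xi$ has independent standard logistic coordinates and $\lambda=G\sigma/A$. The logistic log-density is 1-Lipschitz, so Assumption 2 holds.

The state records the time and the sum of the first $h=\lfloor H\rfloor$ actions. Call their average the *reading*. The MDP then enters an absorbing state labelled by a bit $Y$ with mean $\psi(\text{reading})$. The loss is $\bar lY$ there and zero before. Thus

$$L(\theta)=V\gamma^h\,\mathbb E\psi(\text{reading}),\qquad\gamma^h\ge1/4.$$

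Only $Y$ has a conditional law that depends on $\psi$. For bits with means $p,p'\in[1/4,3/4]$, we use $\mathrm{KL}\le\chi^2\le\frac{16}3(p-p')^2$.

*Proof of (a).* Take $\phi(z)=z_1$, $A=1$ and $\sigma=\sqrt h/2$. Then $F\le G^2$. For $a\le1/4$, define two instances by

$$\psi_0=\tfrac12+a\sin,\qquad\psi_1=\tfrac12+a\cos.$$

The noise of the reading is symmetric with variance $\pi^2/12$. Averaging over it multiplies both sinusoids by a factor of at least $1-\pi^2/24>1/2$. So at every $\theta$, one instance has a derivative of magnitude at least $ca\Gamma$. Since $\lambda r\le1/(8\iota)$, that derivative keeps its sign and half its magnitude over distance $r/2$. It remains to make the instances hard to distinguish, once for each term of $\mathcal E_2$, and to choose the largest term.

*The confidence term.* In instance 0, attackers $1,\dots,q$ simulate instance 1. In instance 1, attackers $q+1,\dots,2q$ simulate instance 0. Only $D$ agents have different report laws, so the transcripts have $\mathrm{KL}\le22a^2KND$. By the Bretagnolle–Huber inequality, every test errs in one instance with probability at least $e^{-\mathrm{KL}}/4$. This exceeds $\delta$ for

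$$a=\min\Big\{\frac14,\sqrt{\frac{\log(1/(4\delta))}{44KND}}\Big\}.$$

*The term $\alpha\zeta$.* Use one MDP with two terminal bits $Y_0,Y_1$ of means $\psi_0,\psi_1$, with $a=1/4$. In instance $i$, the first $q$ agents have loss $\zeta\bar lY_i$ and the others have zero loss. This multiplies the objectives above by $\alpha\zeta$. The first $q$ agents report zero loss, so the two transcript laws coincide.

*The term $\alpha/\sqrt N$.* Assume $q\ge1$ and take $a=\alpha/(100\sqrt{N\iota})$. Let $P_0,P_1$ be the batch laws at the current parameter. Their log-likelihood ratio is a sum of $N$ independent terms bounded by $8a$, with means of magnitude at most $22a^2$. By Hoeffding's inequality, its magnitude is at most

$$22a^2N+8a\sqrt{2N\iota}\le\alpha/8,$$

except with probability $2e^{-\iota}$ under either law. Let $\tilde P_i$ be $P_i$ conditioned on this bound. Then $|\log(d\tilde P_1/d\tilde P_0)|\le\alpha/4$.

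With $\tau=\alpha/16$, the measures

$$P_\pm=\frac{\tilde P_0+\tilde P_1}2\pm\frac{\tilde P_1-\tilde P_0}{4\tau}$$

are therefore probability measures. The laws $\tilde P_1$ and $\tilde P_0$ are their mixtures, with weight $\frac12+\tau$ and $\frac12-\tau$ on $P_+$, respectively. Let $Z_i$ be the binomial number of agents drawing from $P_+$ in instance $i$.

The two weights have odds ratio $\kappa=((1+2\tau)/(1-2\tau))^2\le1/(1-\alpha)$. For $0\le j<M-q$, increasing $j$ by one multiplies $\Pr(Z_1=j+q)/\Pr(Z_0=j)$ by

$$\kappa\,\frac{(M-j-q)(j+1)}{(M-j)(j+q+1)}\le1.$$

Thus $Z_1-q$ is stochastically smaller than $Z_0$, and the quantile coupling has $Z_0\le Z_1\le Z_0+q$. Choosing nested uniform sets of these sizes couples $\tilde P_0^{\otimes M}$ and $\tilde P_1^{\otimes M}$ with at most $q$ different batches.

In instance 1, the attacker applies this coupling whenever all batches satisfy the likelihood bound. In instance 0, it does nothing. The transcripts are within total variation $4KMe^{-\iota}\le0.04$, so one error probability is at least $0.48$. ∎

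*Proof of (b).* We hide a sequence of directions that must be found in order.

*Step 1: features.* Let $p=\lfloor(d-1)/2\rfloor\ge64\iota$. Let $\mathcal C$ be a maximal 1-separated subset of the unit sphere of $\mathbb R^p$. The caps $\{\langle c,x\rangle\ge1/2\}$ cover the sphere, and each has measure at most $e^{-p/8}$ [23]. Hence $|\mathcal C|\ge e^{p/8}$.

Let $\mathcal N$ be a maximal 3-separated subset of $\mathbb R^p$. For $c\in\mathcal C$, define

$$\varrho(x)=\operatorname{dist}(x,\mathcal N),\qquad
\phi_c(x)=\max_{o\in\mathcal N,\ s\in[0,1]}\big(s-3\|x-o-sc\|\big)_+,\qquad f_c=1+\varrho-2\phi_c.$$

At most one $\phi_c$ is positive at any point. Indeed, positivity requires $\|x-o\|<4/3$, which determines $o$, and $\|sc-s'c'\|\ge(s+s')/2$ for $c\ne c'$. Also $\phi_c\le\min\{1,\varrho\}$ and $\varrho\le3$. So $f_c\in[0,4]$, and $f_c\ge1$ where $\phi_c=0$.

If $f_c(x)\ge\nu$, a move of length at most $\nu$ lowers $f_c$ by exactly $\nu$. To see this, move straight to the maximizing point $o+sc$, or to the nearest $o$ if $\phi_c(x)=0$. Then continue to $o+c$, where $f_c=0$. Along this path, the total decrease is at least the length travelled.

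Write $z=\lambda\theta=(z_0,x^0,x^1)$ with $x^0,x^1\in\mathbb R^p$, ignoring any spare coordinate. For an integer $k\le K+1$ chosen below, let the *clock* $t$ be a triangle wave in $z_0$ with slopes $\pm1$ and range $[0,20k]$. The features are $t$, together with $\varrho$ and all $\phi_c$ on both blocks. We may take $A=15$.

Set $\sigma=\sqrt h/(800\iota)$. A logistic variable satisfies $\mathbb Ee^{s\xi}=\pi s/\sin(\pi s)\le e^{2s^2}$ for $|s|\le1/2$. So each reading has error above $0.01$ with probability at most $4e^{-4\iota}$. Clip each reading to within $0.01$ of its feature's range, and mark the clipped readings with tildes.

*Step 2: the objective.* Draw $c_1,\dots,c_k$ independently and uniformly from $\mathcal C$. Index $j$ uses the block $x^{j\bmod2}$. On that block, write $f_j=f_{c_j}$ and

$$\tilde f_j=1+\tilde\varrho-2\tilde\phi_{c_j}\in[-1.03,4.03].$$

A parameter *touches* $j$ if $\phi_{c_j}>0$ on that block.

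Let $I_j=[20j-1,20j+25]$. Let $\chi_j$ be the trapezoid equal to one within distance 1 of $I_j$ and zero beyond distance 2. Define

$$v_j=\min\big\{\tilde t-20j,\ \tilde f_j-\tfrac12-(\tilde t-20j-21)_+\big\},$$

$$W=\min\Big\{\tilde t,\ -10\tilde t-10+\sum_j\chi_j(\tilde t)\tilde f_j+1000k\max_j(v_j)_+\Big\},\qquad\psi=\frac12+\frac W{1000k}.$$

At most two $\chi_j$ are nonzero near any clock value, and they use different blocks. It follows that $\psi\in[1/4,3/4]$. The second branch gives the minimum if all $v_j\le0$, and the first does if some $v_j\ge1/4$.

Call the noise *good* if it is at most $0.01$ in all readings used by $W$. It is bad with probability at most $4(k+3)e^{-4\iota}\le10^{-6}/k$.

*Step 3: a parameter that does not touch $k$ can be improved.* Let $\nu=\lambda r/4\le0.01$ and $\mathcal J=\{j:t\in I_j,\ f_j\ge1/4\}$. Compare two parameters under the same good noise.

If $\mathcal J$ is empty, then $t<20k-1$, because $f_k\ge1$. Increase $t$ by $\nu$. All $v_j$ stay negative, and $W$ falls by at least $(10-8.06)\nu$.

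Otherwise, lower each $f_j$, $j\in\mathcal J$, by $\nu$, and lower $t$ by $\nu/40$. The first branch falls by $\nu/40$. The $v_j$ with $j\in\mathcal J$ do not increase, and the others stay negative. The second branch falls by at least $\nu-\nu/4-4.03\nu/40$.

In both cases $\theta$ moves by at most $2\nu/\lambda=r/2$, and $\psi$ falls by at least $\nu/(40000k)$. Under bad noise, $\psi$ changes by at most $10\nu$. Hence $\mathbb E\psi$ falls by at least $10^{-5}\nu/k$, and $L$ falls by at least $c\Gamma r/(\iota k)$.

*Step 4: the output is unlikely to touch $k$.* Put $R=1+\lfloor pk^2/(MN)\rfloor$, and take the least $k$ with $kR\ge K+1$. Then $k\le K+1$ and $k\le\lceil((K+1)MN/p)^{1/3}\rceil$. So $1/k\ge c\min\{1,\mathcal E_1\}$.

Regard the output as query $K+1$, and divide the queries into epochs of length $R$. Define $\psi^{(i)}$ by changing $\tilde\phi_{c_j}$ in the formula for $\tilde f_j$: replace it by zero for $j>i$, and clip it to $[-0.01,0.01]$ for $j=i$. Let $\psi^{(i)}_0$ replace it by zero for $j=i$ too. These functions depend only on $c_1,\dots,c_i$ and on $c_1,\dots,c_{i-1}$, respectively.

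In both functions, $\tilde f_j\ge0.97$ for all $j\ge i$. The same holds in $\psi$ if the noise is good and the query touches no $j\ge i$. Under this inequality there are two cases.

- If $\tilde t\ge20i+1/4$, some $j\ge i$ has $\tilde t-20j\in[1/4,21]$. Then $v_j\ge1/4$ and $W=\tilde t$.
- Otherwise, the indices $j>i$ do not affect $W$, and $v_i=\tilde t-20i$. So $\tilde f_i$ enters only through $\chi_i\tilde f_i$.

Thus $\psi=\psi^{(i)}$ for such queries and good noise, and always $|\psi^{(i)}-\psi^{(i)}_0|\le0.02/(1000k)$.

Consider the experiment that uses $\psi^{(i)}$ in epoch $i$. A query in that epoch touches a given $j>i$ with probability at most $e^{-p/8}$, by independence. If that epoch used $\psi^{(i)}_0$ instead, the same would hold for $j=i$.

At most $(R-1)MN\le pk^2$ bits of the epoch precede its last query. Each has conditional $\chi^2$-divergence at most $1/(16k^2)$ between these two versions. The likelihood ratio therefore has second moment at most $e^{p/16}$. By the Cauchy–Schwarz inequality, epoch $i$ touches $i$ with probability at most $\sqrt{K+1}\,e^{-p/32}$.

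Couple this experiment to the real one until a noise is bad or some epoch $i$ touches an index $j\ge i$. This happens with probability at most

$$4KMN(k+3)e^{-4\iota}+k(K+1)e^{-p/8}+k\sqrt{K+1}\,e^{-p/32}<0.1.$$

So for some fixed $c_1,\dots,c_k$, the output does not touch $k$ with probability at least $0.9$. Step 3 completes the proof. ∎

## 6. CONCLUSION

In this paper, we have designed a polynomial-time policy gradient method for any honest majority and changing attackers. Up to logarithms, it attains the optimal error floor and failure exponent, and the margin $M-2q$ affects only the confidence term. For local optimality, we have also matched the two optimization terms by lower bounds. The instances for those two bounds are nonsmooth, so we do not claim that $\mathcal E_1$ is optimal for the gradient norm under Assumption 3.

## 7. REFERENCES

[1] X. Cao and L. Lai, "MMPG: Median-based multi-agent policy gradient method robust to Byzantine attackers."

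[2] X. Fan, Y. Ma, Z. Dai, W. Jing, C. Tan, and B. K. H. Low, "Fault-tolerant federated reinforcement learning with theoretical guarantee," in *Proc. NeurIPS*, 2021.

[3] P. Jordan, F. Grötschla, F. X. Fan, and R. Wattenhofer, "Decentralized federated policy gradient with Byzantine fault-tolerance and provably fast convergence," in *Proc. AAMAS*, 2024.

[4] S. Ganesh, J. Chen, G. Thoppe, and V. Aggarwal, "Global convergence guarantees for federated policy gradient methods with adversaries," *Trans. Machine Learning Research*, 2024.

[5] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[6] S. Maity and A. Mitra, "Learning from unreliable trajectories: Adversarially-robust federated Q-learning," arXiv:2610.06918, 2026.

[7] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, "Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds," arXiv:2610.03165, 2026.

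[8] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli, "Reusing trajectories in policy gradients enables fast convergence," in *Proc. ICML*, 2026.

[9] J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang, "On the convergence and sample efficiency of variance-reduced policy gradient method," in *Proc. NeurIPS*, 2021.

[10] C. Xie, O. Koyejo, and I. Gupta, "Generalized Byzantine-tolerant SGD," arXiv:1802.10116, 2018.

[11] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[12] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[13] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[14] O. Grossman and D. Moshkovitz, "Amplification and derandomization without slowdown," in *Proc. FOCS*, 2016.

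[15] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Machine Learning Research*, vol. 17, 2016.

[16] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoretical Probability*, vol. 22, pp. 146–163, 2009.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

[18] X. Ren, J. Yan, and Y. Mo, "Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency," *IEEE Trans. Signal Processing*, vol. 66, 2018.

[19] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *Proc. ITCS*, 2018.

[20] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. ICLR*, 2022.

[21] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

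[22] S. Zhang, "New upper and lower bounds for randomized and quantum local search," in *Proc. STOC*, 2006.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
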